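\documentclass[10pt]{article}
\usepackage[totalwidth=450pt,totalheight=640pt]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\newcommand{\CCC}{\mathcal{C}}
\newcommand{\QQQ}{\mathcal{Q}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\KROM}{\textup{2CNF}}
\newcommand{\HORN}{\textup{HORN}}
\newcommand{\AHORN}{\textup{HORN}^-}
\newcommand{\ZVAL}{\textup{0-VAL}}
\newcommand{\OVAL}{\textup{1-VAL}}
\newcommand{\Wtwo}{\textup{W[2]}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\out}{\operatorname{out}}
\newcommand{\DET}[1]{\textsc{Strong} $#1$-\textsc{Backdoor Detection}}

\title{Backdoors into Heterogeneous Classes:\\ A Short Proof of the SAT Dichotomy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gaspers, Misra, Ordyniak, Szeider, and \v{Z}ivn\'y classified the detection of strong backdoor sets, parameterized by their size, as fixed-parameter tractable or \Wtwo-hard for every union of the classes of Horn, anti-Horn, 2CNF, 0-valid, and 1-valid formulas. We give a short, self-contained proof of this dichotomy. A single rule, which branches on at most five variables, settles all tractable cases. We also reprove their main result for CSP, the fixed-parameter tractability of strong backdoor detection for classes given by a tractable polymorphism property, where the parameters are backdoor size, domain size, and maximum arity.
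\end{abstract}

\section{Introduction}

A strong backdoor set of an instance of propositional satisfiability (SAT) or constraint satisfaction (CSP) is a set of variables all of whose assignments take the instance into a fixed tractable \emph{base class}. The notion is due to Williams, Gomes, and Selman~\cite{WGS}. A small backdoor set makes an instance easy, provided that we can find it. Nishimura, Ragde, and Szeider~\cite{NRS} showed that finding one is fixed-parameter tractable in its size~$k$ for the base classes of Horn formulas and of 2CNF formulas; see~\cite{GS} for a survey.

Gaspers, Misra, Ordyniak, Szeider, and \v{Z}ivn\'y~\cite{GMOSZ} extended this study to unions of base classes, which they call \emph{heterogeneous}. They name two main results, a dichotomy for SAT and an algorithm for CSP (their Theorems~6 and~10). We prove both in full. Our main contribution is a much simpler proof of the dichotomy. The only outside result we use is the \Wtwo-hardness of \textsc{Hitting Set}.

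\paragraph{Heterogeneous Base Classes}
For the formula
\[
(x\lor a_1\lor\dots\lor a_m)\land(\neg x\lor\neg b_1\lor\dots\lor\neg b_m),
\]
a strong backdoor set into the Horn formulas needs $m$ variables, and so does one into the anti-Horn formulas. For the union of the two classes, $\{x\}$ suffices. The example also shows what makes detection difficult. One would like to pick a violating clause for each class and branch on a few variables that witness each violation. But a variable outside the witnesses, such as $x$, may occur with opposite signs in two of the chosen clauses. Either value then removes a violation.

\paragraph{SAT Backdoor Sets}
The dichotomy concerns the five \emph{Schaefer classes} $\HORN$, $\AHORN$ (anti-Horn), $\KROM$, $\ZVAL$, and $\OVAL$. A \emph{bad pair} consists of one of $\HORN,\ZVAL$ together with one of $\AHORN,\OVAL$. Strong backdoor detection for the union of a set $S$ of Schaefer classes, with parameter $k$, is \Wtwo-hard if $S$ contains a bad pair, and fixed-parameter tractable otherwise (Theorem~\ref{the:dico}).

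The proof of the tractable side in~\cite{GMOSZ} uses three algorithms with a total of eight branching rules and three rejection rules, each justified separately. It refers to earlier work for $|S|=1$. We replace all of this by one observation: on clauses with at least three literals, the classes $\KROM$, $\HORN$, and $\ZVAL$ are nested, and on shorter clauses they are nested in the opposite order. Hence one long and one short clause exhibit all violations of a formula. We branch on the whole short clause and on three variables of the long one (Lemma~\ref{lem:five}). Only one of the two clauses has further variables, so the conflict described above cannot arise.

The rule is the same for all $S\subseteq\{\KROM,\HORN,\ZVAL\}$, and symmetry gives the other tractable cases. On formulas of length $n$ the running time is $O(10^kn)$. The bounds in~\cite{GMOSZ} for unions of several classes are $O(18^kn)$ if $\KROM\in S$ and $O(6^kn)$ otherwise; we recover the latter in a remark.

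\paragraph{CSP Backdoor Sets}
For base classes given by a tractable polymorphism property, strong backdoor detection is fixed-parameter tractable in the backdoor size, the domain size, and the maximum arity together (Theorem~\ref{the:csp}). Here the original proof already rests on one rule, and our simplification is modest. We keep one constraint per relation, so that polymorphisms are needed only to test membership in the base class. This gives a worse dependence on the arity than the algorithm of~\cite{GMOSZ}.

\paragraph{Related Work}
Several of our ingredients come from~\cite{GMOSZ}. Lemma~\ref{lem:search} is the standard bounded search tree, used there and in~\cite{NRS}. Branching on two variables of one clause and three of another, and justifying this by an assignment that does not satisfy the second clause, occurs in subcases of their Theorems~2 and~4. Individual implications between the classes are also used inside those cases. What we add is the arrangement of these implications into two chains, and an extremal choice of clauses and literals under which this one step always applies. Our hardness proof is their reduction with a different padding, which removes the need to exchange variables of the backdoor set.

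The closest later work we know is that of Ordyniak, Schidler, and Szeider~\cite{OSS}, who detect backdoor DNFs into Horn, 2CNF, and their union. To our recollection, they use the term \emph{branching set} and extract such sets of size at most five for these classes from the cases of~\cite{GMOSZ}. We claim neither the notion nor that bound for $\HORN\cup\KROM$ as new.

For CSP, branching on the scopes of a few constraints that together lie outside the base class is also the method of Carbonnel, Cooper, and Hebrard~\cite{CCH} for classes of finite Helly number, and of Ganian, Ramanujan, and Szeider~\cite{GRS} for valued CSP. The latter paper also discusses the familiar fact on which our rule relies, that bounded domain and arity allow only boundedly many relations.

\section{Preliminaries}

\paragraph{SAT}
We regard a \emph{formula} as a finite set of clauses, and a \emph{clause} as a finite set of positive literals $x$ and negative literals $\neg x$ on pairwise distinct variables. The variables occurring in a clause or formula $Z$ form the set $\var(Z)$. Given an assignment $\tau:X\to\{0,1\}$, we obtain $F[\tau]$ from $F$ by discarding the clauses with a true literal and erasing the false literals from the others. We allow $X$ to contain variables outside $\var(F)$; they have no effect.

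\paragraph{CSP}
An instance $I$ has a finite set $\var(I)$ of variables, a finite nonempty domain $D$, and a finite set of constraints. A \emph{constraint} of arity $i$ is a list of $i$ distinct variables, its \emph{scope}, together with a relation $R\subseteq D^i$. Let $X\subseteq\var(I)$ and $\tau:X\to D$. The instance $I[\tau]$ has variables $\var(I)\setminus X$ and domain $D$. In each constraint we keep the tuples that agree with $\tau$ and then delete the coordinates belonging to $X$. In particular, a constraint whose scope avoids $X$ is unchanged.

\paragraph{Backdoors}
Let $\CCC$ be a class of SAT or CSP instances. A set $B$ of variables is a \emph{strong $\CCC$-backdoor set} of $I$ if $I[\tau]\in\CCC$ for all assignments $\tau$ of $B$. The problem \DET{\CCC} asks, given $I$ and $k$, whether there is such a set with $|B|\le k$. A \emph{$\CCC$-branching set} of an instance $J\notin\CCC$ is a subset of $\var(J)$ that meets every strong $\CCC$-backdoor set of $J$.

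\paragraph{Parameterized Complexity}
A problem with parameter $p$ is \emph{fixed-parameter tractable} if inputs of length $n$ can be decided in time $f(p)n^{O(1)}$ for some computable $f$. In \textsc{Hitting Set} we are given a family $\QQQ$ of subsets of a finite set $U$ and an integer $k$, and ask for a set of at most $k$ elements of $U$ that meets every member of $\QQQ$. With parameter $k$ this problem is \Wtwo-hard~\cite{DF}. Hence so is every problem to which it reduces in polynomial time without a change of parameter.

\section{Backdoor Detection for SAT}

Each Schaefer class~\cite{Schaefer} consists of the formulas all of whose clauses meet the corresponding condition:
\begin{center}
\begin{tabular}{ll}
$\KROM$ & at most two literals;\\
$\HORN$ & at most one positive literal;\\
$\AHORN$ & at most one negative literal;\\
$\ZVAL$ & some negative literal, or no literal at all;\\
$\OVAL$ & some positive literal, or no literal at all.
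\end{tabular}
\end{center}
We call a clause \emph{short} if it has at most two literals, and \emph{long} otherwise.

\subsection{Tractability}

We begin with the search tree, stated so that it also serves for CSP.

\begin{lemma}\label{lem:search}
Let $I$ be an instance with domain size $d$, where $d=2$ for SAT, and let $w\ge2$. Suppose that, for every partial assignment $\tau$, time $t$ suffices to decide whether $I[\tau]\in\CCC$ and, if not, to find a $\CCC$-branching set of $I[\tau]$ of size at most $w$. Then in time $O((wd)^kt)$ we can find a strong $\CCC$-backdoor set of $I$ of size at most $k$, or determine that none exists.
\end{lemma}

\begin{proof}
Call the following procedure with $B=\emptyset$. If $I[\tau]\in\CCC$ for all assignments $\tau$ of $B$, output $B$ and halt. Otherwise fix one $\tau$ with $I[\tau]\notin\CCC$ and compute a branching set $W$ of $I[\tau]$. If $|B|<k$, recurse on $B\cup\{x\}$ for each $x\in W$. Since $W\cap B=\emptyset$, there are at most $1+w+\dots+w^k\le2w^k$ calls, and each examines at most $d^k$ assignments.

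Every output is a strong backdoor set of size at most $k$. Conversely, let $B^*$ be such a set, and consider a call with $B\subseteq B^*$ that does not output $B$. Then $B\ne B^*$, so $|B|<k$. The set $B^*\setminus B$ is a strong backdoor set of $I[\tau]$, and hence contains some $x\in W$. Thus one of the recursive calls is on a larger subset of $B^*$. This cannot continue forever, so some set is output.
\end{proof}

The next lemma is the core of the proof.

\begin{lemma}\label{lem:five}
Let $S\subseteq\{\KROM,\HORN,\ZVAL\}$ and $\CCC=\bigcup S$. Every formula $G\notin\CCC$ has a $\CCC$-branching set of size at most five, which can be found in linear time.
\end{lemma}

\begin{proof}
For a clause $C$, let $\out(C)$ be the set of classes among $\KROM$, $\HORN$, and $\ZVAL$ whose condition $C$ violates. A short clause that violates $\HORN$ consists of two positive literals, so it violates $\ZVAL$. A long clause that violates $\ZVAL$ has at least three positive literals, so it violates $\HORN$. The possible values of $\out(C)$ therefore form two chains:
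\[
\begin{array}{ll}
C\text{ short:}&\emptyset\ \subset\ \{\ZVAL\}\ \subset\ \{\ZVAL,\HORN\},\\[2pt]
C\text{ long:}&\{\KROM\}\ \subset\ \{\KROM,\HORN\}\ \subset\ \{\KROM,\HORN,\ZVAL\}.
\end{array}
\]
Choose a short clause $K$ and a long clause $L$ of $G$, each as high in its chain as possible. (If $G$ has no clause of one kind, omit that clause throughout.) Every class in $S$ is violated by some clause of $G$, so
\[
S\subseteq\out(K)\cup\out(L).
\]
Let $H$ consist of three literals of $L$, as many of them positive as possible, and put
\[
W=\var(K)\cup\var(H).
\]
This set has at most five elements and is found in linear time.

Let $X$ be a set of variables disjoint from $W$. Choose an assignment $\sigma$ of $X$ that makes no literal of $L$ true. Then $G[\sigma]$ contains $K$ and a clause $L'$ with $H\subseteq L'\subseteq L$. The clause $L'$ is long, it has at least two positive literals if $L$ does, and it has no negative literal if $L$ has none. So $\out(L)\subseteq\out(L')$, and every class in $S$ is violated by $K$ or $L'$. Hence $G[\sigma]\notin\CCC$, and $X$ is not a strong $\CCC$-backdoor set of $G$.
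\end{proof}

\begin{theorem}\label{the:fpt}
Let $S$ be a set of Schaefer classes without a bad pair, and let $\CCC=\bigcup S$. Then \DET{\CCC} can be solved in time $O(10^kn)$ on formulas of length $n$.
\end{theorem}

\begin{proof}
The set $S$ is contained in $\{\KROM,\HORN,\ZVAL\}$ or in $\{\KROM,\AHORN,\OVAL\}$. Changing the sign of every literal of the input reduces the second case to the first. In the first case, Lemma~\ref{lem:five} lets us apply Lemma~\ref{lem:search} with $w=5$, $d=2$, and $t=O(n)$.
\end{proof}

\subsection{Hardness and the Dichotomy}

With a bad pair, the violations of long clauses are no longer nested, and two long clauses of opposite signs can interact as in the introduction.

\begin{theorem}\label{the:hard}
Let $S$ be a set of Schaefer classes that contains a bad pair, and let $\CCC=\bigcup S$. Then \DET{\CCC} is \Wtwo-hard with parameter $k$.
\end{theorem}

\begin{proof}
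Let $(\QQQ,U,k)$ be an instance of \textsc{Hitting Set}. Regard the elements of $U$ as variables, take disjoint sets $P$ and $N$ of $k+3$ new variables each, and let
\[
F=\{\,Q\cup P: Q\in\QQQ\,\}\cup\{E\},\qquad\text{where } E=\{\,\neg x:x\in U\cup N\,\}.
\]
We may assume $k\le|U|$, so this takes polynomial time. We show that $\QQQ$ has a hitting set of size at most $k$ if and only if $F$ has a strong $\CCC$-backdoor set of size at most $k$.

Let $X\subseteq U$ be a hitting set and $\tau$ an assignment of $X$. If $\tau$ sets some variable to $0$, it satisfies $E$. Then $F[\tau]$ has only positive literals and lies in $\AHORN\cap\OVAL$. Otherwise $\tau$ satisfies every clause $Q\cup P$. Then $F[\tau]$ has only negative literals and lies in $\HORN\cap\ZVAL$. As $S$ contains a bad pair, $F[\tau]\in\CCC$ in both cases.

Conversely, let $B$ be a strong $\CCC$-backdoor set with $|B|\le k$. Let $\tau$ be $0$ on $B\cap P$ and $1$ on $B\setminus P$. Then $E$ leaves a long negative clause in $F[\tau]$, which violates $\AHORN$ and $\OVAL$. If $B$ missed some $Q\in\QQQ$, then $Q\cup P$ would leave a long positive clause, which violates the other three Schaefer classes. This contradicts $F[\tau]\in\CCC$. So $B\cap U$ is a hitting set.
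\end{proof}

Theorems~\ref{the:fpt} and~\ref{the:hard} together prove the dichotomy.

\begin{theorem}[{\cite[Theorem~6]{GMOSZ}}]\label{the:dico}
Let $S$ be any set of Schaefer classes and $\CCC=\bigcup S$. With the backdoor size as parameter, \DET{\CCC} is \Wtwo-hard if $S$ contains a bad pair, and fixed-parameter tractable if it does not.
\end{theorem}

We add two remarks, neither of which is needed for the dichotomy. First, the number five in Lemma~\ref{lem:five} cannot be lowered in general. The formula $(x\lor y)\land(\neg a\lor\neg b\lor\neg c)$ lies outside $\HORN\cup\KROM$, and each of its five variables alone is a strong backdoor set into this class.

Second, three variables suffice if $S\subseteq\{\HORN,\ZVAL\}$. In the proof of Lemma~\ref{lem:five}, ignore $\KROM$, call a clause long once it has two literals, and take $|H|=2$. The chains become $\emptyset\subset\{\ZVAL\}$ for short clauses and $\emptyset\subset\{\HORN\}\subset\{\HORN,\ZVAL\}$ for long ones. The rest of the proof is unchanged, and the running time drops to $O(6^kn)$.

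\section{Backdoor Detection for CSP}

An operation $\phi:D^m\to D$ is a \emph{polymorphism} of an instance with domain $D$ if, for each relation $R$ of the instance, applying $\phi$ coordinatewise to any $m$ tuples of $R$ yields a tuple of $R$. Following~\cite{GMOSZ}, a property $\PP$ of operations is a \emph{tractable polymorphism property} if
\begin{itemize}
\item the arity of the operations with property $\PP$ is bounded by a constant $c_\PP$;
\item $\PP$ can be tested in polynomial time from the table of an operation; and
\item for each $\phi$ with property $\PP$, the instances with polymorphism $\phi$ are solvable in polynomial time.
\end{itemize}
The base class $\CCC_\PP$ comprises the instances that have a polymorphism with property $\PP$.

\begin{theorem}[{\cite[Theorem~10]{GMOSZ}}]\label{the:csp}
For every tractable polymorphism property $\PP$, \DET{\CCC_\PP} is fixed-parameter tractable with parameter $k+d+r$, where $d$ is the domain size and $r$ is the maximum arity of the input.
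\end{theorem}

\begin{proof}
We check the hypothesis of Lemma~\ref{lem:search}. Given $J=I[\tau]$, select in polynomial time one constraint for each distinct relation of $J$, and let $W$ be the union of the selected scopes. There are $2^{d^i}$ relations of arity $i$ over the domain, so $|W|\le r^22^{d^r}$.

To decide whether $J\in\CCC_\PP$, try each operation of arity at most $c_\PP$ with property $\PP$ on the selected relations. The time for this is bounded by a computable function of $d$ and $r$.

Suppose that $J\notin\CCC_\PP$, and let $\sigma$ assign a set of variables disjoint from $W$. The selected constraints are unchanged in $J[\sigma]$, so every polymorphism of $J[\sigma]$ is a polymorphism of $J$. Hence $J[\sigma]\notin\CCC_\PP$, and $W$ is a $\CCC_\PP$-branching set of $J$.
\end{proof}

\section{Summary}

We have reproved the two main results of~\cite{GMOSZ} on strong backdoor sets; we have not treated its results on weak backdoor sets or its lower bounds for CSP. For SAT, the proof also explains where the boundary of tractability lies. Without a bad pair, the chosen Schaefer classes are nested on long clauses, so only one long clause has to survive an assignment, and five variables suffice for branching. With a bad pair, long clauses of both signs matter, and their interaction encodes \textsc{Hitting Set}.

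\end{document}
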